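\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Best}{\operatorname{Best}}
\newcommand{\Worst}{\operatorname{Worst}}

\title{Continuous maps between preference spaces\\ under the final topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the final topology, continuity in preferences means continuity with respect to pointwise changes in utility. We ask which maps from preferences to preferences are continuous in this sense. Suppose that finitely many agents may hold any continuous, locally strict preferences on a separable metrizable space without isolated points, and that the output must also be a continuous, locally strict preference. We show that every continuous map divides the output's alternatives into tiers whose order is never reversed. Each tier is ranked using the preference of a single agent, through a max--min formula that reproduces all strict comparisons. No Pareto, unanimity or independence axiom is assumed. Consequently, with two or more agents, continuous anonymous rules are constant. Moreover, the preference space determines the space of alternatives: every homeomorphism between two such preference spaces comes from a homeomorphism of the alternatives, possibly combined with reversal.
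\end{abstract}

\section{Introduction}\label{sec:intro}

Many economic models take preferences as inputs and return a preference as their output. A social welfare function turns individual rankings into a collective one. Indirect utility turns a ranking of goods into a ranking of menus. A change of variables turns a ranking of one set of alternatives into a ranking of another. In each case we would like small errors in the inputs to cause only small errors in the output.

Schenone \cite{schenone} proposes a topology that makes this requirement precise. His \emph{final topology} is the one under which a model is continuous in preferences exactly when it is continuous in utilities, with utilities converging pointwise. A basic neighborhood of a preference consists of all preferences that share finitely many of its strict comparisons. Hence, a map from preferences to preferences is continuous when each strict comparison in the output can be verified from finitely many strict comparisons in the inputs. The comparisons needed may involve any alternatives, may vary with the inputs, and need not be bounded in number.

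The final topology is defined through its continuous maps, so it is natural to ask what these maps are. In this paper, we study this question for continuous, locally strict preferences, the class to which Schenone turns in order to obtain a Hausdorff space. We assume that the inputs range over a \emph{rich} domain: every ranking of finitely many alternatives occurs, and its top and bottom can be made best and worst overall. Proposition \ref{prop:rich} shows that the continuous, locally strict preferences on a separable metrizable space without isolated points form such a domain. Throughout this introduction, inputs range over a rich domain, and outputs are continuous and locally strict unless we say otherwise.

Theorem \ref{th:agent} shows that a continuous map cannot trade one agent off against another. Call two alternatives \emph{contested} if the output ranks each strictly above the other at some profile. Chains of contested pairs divide the alternatives into \emph{tiers}. The order of two tiers is never reversed, and the ranking within a tier depends on a single agent. Continuity is the only property required of the map. In particular, with at least two agents, a continuous map that treats them symmetrically is constant (Corollary \ref{cor:rules}).

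Theorem \ref{th:formula} describes how the preference of that agent is used. Each alternative in the tier is assigned a fixed family of finite sets of input alternatives. Each set is evaluated by its worst member, and the family by the supremum of these evaluations. This score, or its negative, reproduces every strict comparison within the tier.

Theorem \ref{th:homeo} determines all homeomorphisms between rich domains of continuous, locally strict preferences, and between their finite powers. They can only permute agents, relabel alternatives and reverse rankings. Schenone observes that the topology on the alternatives affects the topology on preferences. For separable metrizable spaces without isolated points, Theorem \ref{th:homeo} shows that the first can be recovered from the second.

Impossibility results in topological social choice usually come from a hole in the preference space. Theorem \ref{th:contractible} shows that ours do not. On a convex subset of $\R^k$ with more than one point, the continuous preferences without thick indifference classes form a contractible Hausdorff space, and Theorem \ref{th:agent} holds for this space too.

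\paragraph{Related Literature}

The closest antecedent of Theorem \ref{th:agent} is due to Wilson \cite{wilson}. Under independence of irrelevant alternatives, and without the Pareto principle, he partitions the alternatives into blocks such that the rule is dictatorial, inversely dictatorial or null on each block with at least three elements. Our tiers are modeled on his blocks. We replace independence by continuity, and we allow the output to rank a different set from the one the agents rank.

Topological social choice begins with Chichilnisky \cite{chichilnisky}. For finite CW complexes, Chichilnisky and Heal \cite{heal} and Weinberger \cite{weinberger} show that continuous, anonymous and unanimous rules exist exactly when every component of the preference space is contractible. Recently, Fang \cite{fang} obtained a necessary condition of this kind for weak preferences on a finite set. His face-monotonicity is the same as continuity in the final topology. Possibility results are known for monotone preferences under closed convergence (Allen \cite{allen}), and when singular social preferences are not separated from regular ones (Huang \cite{huang}).

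Max--min formulas also appear in measurement theory. A continuous function of finitely many real variables that commutes with increasing bijections of the line is a lattice polynomial; see Marichal and Mesiar \cite{marichal}, who credit Ovchinnikov and Marichal.

We add to this literature in three ways. First, the topological results above concern rules that satisfy normative axioms, whereas Theorem \ref{th:agent} constrains every continuous map. It also applies to a contractible space, where homotopy gives no obstruction. Second, Theorem \ref{th:formula} does not assume that the output is a numerical function of a fixed finite list of utilities. Third, we know of no earlier reconstruction of the alternatives from the topology of a Hausdorff preference space. The corresponding statement for utilities is false: Gul'ko and Khmyleva \cite{gulko} show that the spaces of continuous functions on $[0,1]$ and on $\R$ are homeomorphic under pointwise convergence.

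Our proofs borrow three familiar devices. Placing alternatives at the extremes and locating a pivotal agent comes from proofs of Arrow's theorem (Barber\`a \cite{barbera}, Geanakoplos \cite{geanakoplos}). The duality between max--min and min--max is that of Edmonds and Fulkerson \cite{edmonds}. Showing that any two nonempty open sets have intersecting closures is a classical argument for countable connected spaces such as Golomb's \cite{golomb}.

\paragraph{Organization}
Section \ref{sec:model} sets up the model. Section \ref{sec:results} states the main results, Section \ref{sec:contractible} treats the contractible space, and Section \ref{sec:conclusions} concludes. The appendix contains the proofs.

\section{Model}\label{sec:model}

For a nonempty set $X$, let $\cP(X)$ be the set of preferences on $X$ that have a utility representation, and let $F(u)$ be the preference represented by $u:X\to\R$. We write $\succ_R$, $\succsim_R$ and $\sim_R$ for the strict, weak and indifference parts of $R\in\cP(X)$. An alternative is \emph{best} if it is weakly preferred to all alternatives, and \emph{worst} if all are weakly preferred to it. Two preferences rank a pair \emph{oppositely} if one has $x\succ x'$ and the other has $x'\succ x$.

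The \emph{final topology} on $\cP(X)$ is the quotient, under $F$, of the pointwise topology on $\R^X$. Schenone \cite{schenone} shows that it is generated by the sets $\{R: x\succ_R x'\}$. Equivalently, the sets
\[
V(R,A)=\{R': x\succ_R x'\Rightarrow x\succ_{R'}x'\text{ for all }x,x'\in A\},\qquad A\subset X\text{ finite},
\]
form a base of open neighborhoods of $R$. Subsets of $\cP(X)$ carry the subspace topology, and their powers carry the product topology.

\begin{Definition}
Let $X$ be a topological space. A preference is \emph{continuous} if its strict upper and lower contour sets are open. It is \emph{locally strict} \cite{border} if, whenever $x\succsim y$, every neighborhood of $(x,y)$ contains a pair $(x',y')$ with $x'\succ y'$. It is \emph{thin} if no indifference class contains a nonempty open set. We denote by $\cL(X)$ the set of continuous, locally strict members of $\cP(X)$.
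\end{Definition}

Taking $x=y$ shows that locally strict preferences are thin. The space $\cL(X)$ is Hausdorff by Lemma \ref{lem:agree} in the appendix. If $X$ is connected, continuous preferences have no gaps, and $\cL(X)$ is Schenone's space $\cP^{clsg}$.\footnote{Schenone excludes gaps because of an example in which the two ends of a gap are made indifferent. The resulting preference is thin but not locally strict, so we do not need this exclusion.}

\begin{Definition}
Let $X$ be an infinite set. A domain $\cD\subset\cP(X)$ is \emph{rich} if every function from a finite subset of $X$ to $[0,1]$ extends to a function $u:X\to[0,1]$ with $F(u)\in\cD$.
\end{Definition}

Alternatives assigned the value $1$ are best in the extension, and those assigned $0$ are worst. We call a space \emph{perfect} if it is nonempty, separable and metrizable and has no isolated points. Any convex subset of $\R^k$ with more than one point is perfect. The last condition costs nothing, since $\cL(X)$ is empty when $X$ has an isolated point.

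\begin{Proposition}\label{prop:rich}
If $X$ is perfect, then $\cL(X)$ is rich.
\end{Proposition}

Let $N=\{1,\dots,n\}$ be the set of agents, where $n\geq1$. We study maps $\Phi:\cD^n\to\cL(Y)$, where $Y$ is any nonempty topological space. Members $P=(P_1,\dots,P_n)$ of $\cD^n$ are \emph{profiles}.

\begin{Definition}
A pair $a,b\in Y$ is \emph{contested} if $a\succ_{\Phi(P)}b$ and $b\succ_{\Phi(P')}a$ for some profiles $P$ and $P'$. The \emph{tiers} of $\Phi$ are the connected components of the graph on $Y$ whose edges are the contested pairs. A tier is \emph{active} if it has more than one element.
\end{Definition}

We say that $\Phi$ is \emph{non-imposed} if every pair of distinct alternatives is contested, and \emph{anonymous} if it is invariant under permutations of the agents. When $Y=X$, it is \emph{unanimous} if $\Phi(R,\dots,R)=R$ for every $R\in\cD$.

\section{Results}\label{sec:results}

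We first note that numerical outputs leave nothing to study.

\begin{Proposition}\label{prop:metric}
If $\cD$ is rich, every continuous map from $\cD^n$ to a metric space is constant.
\end{Proposition}

For example, there is no continuous way to select a utility function for each member of a rich domain. Preference-valued outputs are different, since the identity map is continuous. We ask in turn whose preferences a continuous map can use, how it can use them, and when it has a continuous inverse.

\subsection{Whose preferences matter}

\begin{Theorem}\label{th:agent}
Let $\cD$ be rich and let $\Phi:\cD^n\to\cL(Y)$ be continuous.
\begin{enumerate}
\item Of any two distinct tiers, one is ranked weakly above the other at every profile.
\item Every active tier $K$ is open, and there is exactly one agent $d$ such that the restriction of $\Phi(P)$ to $K$ depends only on $P_d$.
\end{enumerate}
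\end{Theorem}

The proof runs as follows. Take a large finite set of input alternatives, and let one coalition rank all of them best while the other agents rank all of them worst. We show that this forces a given member of $K$ to the top or to the bottom of $K$, and that complementary coalitions force it to opposite ends. This step takes the place of a Pareto axiom. It follows that some agent is pivotal. If anyone else could reverse a comparison in $K$, the pivotal agent could raise the finite set from bottom to top, one alternative at a time, without lifting the compared pair off the bottom. This would contradict her being pivotal.

\begin{Corollary}\label{cor:rules}
Let $\cD$ be rich and let $\Phi:\cD^n\to\cL(Y)$ be continuous.
\begin{enumerate}
\item If $\Phi$ is non-imposed, it depends on only one agent.
\item If $n\geq2$ and $\Phi$ is anonymous, it is constant.
\item If $Y=X$ and $\Phi$ is unanimous, there is an agent $d$ with $\Phi(P)=P_d$ for all $P$.
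\end{enumerate}
\end{Corollary}

Different tiers may be assigned to different agents. For instance, let $X$ be perfect, $\cD=\cL(X)$, and $Y$ the disjoint union of two copies of $X$. Rank the first copy by $P_1$, rank the second by $P_2$, and put the first above the second. The next two examples show that neither the restriction on outputs nor richness can simply be dropped.

\begin{example}
Let $X$ be perfect, let $\cD=\cL(X)$, and fix distinct $x_0,x_1\in X$. Let $\Phi(P_1,P_2)$ equal $P_1$ if $x_0\succ_{P_2}x_1$, and total indifference otherwise. This map is continuous and non-imposed, and it depends on both agents. Its outputs are not all locally strict.
\end{example}

\begin{example}\label{ex:monotone}
Let $\cD$ consist of the continuous, strictly monotone preferences on $\R^2_+$, which is not a rich domain. As usual, define $u_R(x)$ as the number $t$ with $(t,t)\sim_R x$. For $t\geq0$, each of the conditions $u_R(x)>t$ and $u_R(x)<t$ is a single strict comparison, so $R\mapsto u_R(x)$ is continuous. Hence $P\mapsto F(\sum_i u_{P_i})$ is a continuous, anonymous and unanimous map into $\cL(\R^2_+)$. Compare Allen \cite{allen}.
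\end{example}

\subsection{How the decisive preference is used}

The output need not be a copy of the decisive agent's preference.

\begin{example}\label{ex:menus}
Let $X$ be perfect, let $\cD=\cL(X)$, and view $Y=X\times X$ as a space of menus. Map $F(u)$ to the preference represented by $(x,x')\mapsto\max\{u(x),u(x')\}$. This defines a continuous map into $\cL(Y)$. Any two disjoint menus are contested, so there is a single tier.
\end{example}

Theorem \ref{th:formula} shows that the general case looks much like Example \ref{ex:menus}.

\begin{Theorem}\label{th:formula}
Let $\cD\subset\cP(X)$ be rich, let $\Phi:\cD^n\to\cL(Y)$ be continuous, and let $K$ be an active tier with agent $d$. There are a sign $\sigma\in\{1,-1\}$ and, for each $y\in K$, a nonempty family $\cT_y$ of nonempty finite subsets of $X$ with the following property. For every profile $P$ and every utility function $u$ for $P_d$, the score
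\[
W_u(y)=\sigma\,\sup_{T\in\cT_y}\ \min_{x\in T}u(x)
\]
is finite, and $a\succ_{\Phi(P)}b$ implies $W_u(a)>W_u(b)$ for all $a,b\in K$. The restriction of $\Phi(P)$ to $K$ is the only member of $\cL(K)$ for which this implication holds.
\end{Theorem}

The sign and the families do not depend on the profile. The score determines the output on $K$, but we do not claim that indifferent alternatives always receive equal scores.

\subsection{Recovering the alternatives}

A bijection $f:X\to Y$ \emph{relabels} the preference $F(u)$ as $F(u\circ f^{-1})$. The \emph{reversal} of $F(u)$ is $F(-u)$.

\begin{Theorem}\label{th:homeo}
Let $\cD\subset\cL(X)$ and $\cD'\subset\cL(Y)$ be rich, and let $h:\cD^n\to(\cD')^m$ be a homeomorphism, where $n,m\geq1$. Then $m=n$, and there are a permutation $\pi$ of $N$ and bijections $f_1,\dots,f_n:X\to Y$ such that, for each $j$, one of the following holds:
\begin{enumerate}
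\item for all $P$, $h(P)_j$ is the relabeling of $P_{\pi(j)}$ by $f_j$;
\item for all $P$, $h(P)_j$ is the reversal of that relabeling.
\end{enumerate}
If $X$ and $Y$ are perfect, $\cD=\cL(X)$ and $\cD'=\cL(Y)$, then every $f_j$ is a homeomorphism.
\end{Theorem}

Conversely, a homeomorphism from $X$ to $Y$ clearly induces one from $\cL(X)$ to $\cL(Y)$. We obtain the following.

\begin{Corollary}
For perfect spaces $X$ and $Y$, the spaces $\cL(X)^n$ and $\cL(Y)^m$ are homeomorphic if and only if $n=m$ and $X$ is homeomorphic to $Y$.
\end{Corollary}

Thus, the topology of the profile space $\cL(\R^k_+)^n$ reveals both the number of agents and the number of goods. Nothing similar holds for Schenone's other Hausdorff space, that of strict preferences. On a countably infinite set these form a Cantor set, which is homeomorphic to all of its finite powers.

\section{A contractible preference space}\label{sec:contractible}

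One might suspect that Corollary \ref{cor:rules} reflects a homotopical obstruction, as in \cite{chichilnisky,heal,weinberger}. To show that no such obstruction is needed, we enlarge $\cL(X)$ to the set $\cL^*(X)$ of continuous, thin members of $\cP(X)$. The difference is that a thin preference may make a local maximum indifferent to a local minimum.

\begin{Theorem}\label{th:contractible}
Let $X$ be a convex subset of $\R^k$ with more than one point. Then $\cL^*(X)$ is rich, Hausdorff and contractible. The conclusions of Theorem \ref{th:agent} and Corollary \ref{cor:rules} hold for continuous maps $\Phi:\cL^*(X)^n\to\cL^*(X)$.
\end{Theorem}

The contraction cannot average utility functions, because Proposition \ref{prop:metric} prevents us from selecting them continuously. We use quantiles, which are ordinal. Each alternative is guaranteed a rising quantile of the agent's own utility, and alternatives that reach the top are ranked by a fixed preference.

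In particular, $\cL^*(X)$ has both properties that Schenone asks of a preference space: it is Hausdorff and path-connected. Yet every continuous real function on it is constant, and so is every continuous anonymous rule $\cL^*(X)^n\to\cL^*(X)$ with $n\geq2$.

\section{Conclusions}\label{sec:conclusions}

On a rich domain, and with continuous, locally strict outputs, continuity in the final topology is a strong requirement. It assigns each active tier to one agent, and it restricts the use of that agent's preference to a max--min formula. The same rigidity allows a perfect space of alternatives to be recovered from its preference space. A modeler who wants continuous compromise between agents must give up richness, as in Example \ref{ex:monotone}, admit other outputs, or change the topology.

Two questions remain open here. Theorem \ref{th:formula} gives a necessary form, and we have not characterized which families $(\cT_y)$ arise from continuous maps. Also, Theorem \ref{th:contractible} does not say whether the smaller space $\cL(X)$ is contractible.

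\begin{thebibliography}{99}

\bibitem{allen} B.~Allen. A remark on a social choice problem. \emph{Social Choice and Welfare}, 13:11--16, 1996.

\bibitem{barbera} S.~Barber\`a. Pivotal voters: a new proof of Arrow's theorem. \emph{Economics Letters}, 6:13--16, 1980.

\bibitem{border} K.~C. Border and U.~Segal. Dynamic consistency implies approximately expected utility preferences. \emph{Journal of Economic Theory}, 63:170--188, 1994.

\bibitem{cel} C.~P. Chambers, F.~Echenique, and N.~S. Lambert. Recovering preferences from finite data. \emph{Econometrica}, 89:1633--1664, 2021.

\bibitem{chichilnisky} G.~Chichilnisky. Social choice and the topology of spaces of preferences. \emph{Advances in Mathematics}, 37:165--176, 1980.

\bibitem{heal} G.~Chichilnisky and G.~Heal. Necessary and sufficient conditions for a resolution of the social choice paradox. \emph{Journal of Economic Theory}, 31:68--87, 1983.

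\bibitem{debreu} G.~Debreu. Representation of a preference ordering by a numerical function. In \emph{Decision Processes}, pages 159--165. Wiley, 1954.

\bibitem{edmonds} J.~Edmonds and D.~R. Fulkerson. Bottleneck extrema. \emph{Journal of Combinatorial Theory}, 8:299--306, 1970.

\bibitem{fang} S.~Fang. A topological condition for aggregation on weak preference domains. arXiv:2609.35866, 2026.

\bibitem{geanakoplos} J.~Geanakoplos. Three brief proofs of Arrow's impossibility theorem. \emph{Economic Theory}, 26:211--215, 2005.

\bibitem{golomb} S.~W. Golomb. A connected topology for the integers. \emph{American Mathematical Monthly}, 66:663--665, 1959.

\bibitem{gulko} S.~P. Gul'ko and T.~E. Khmyleva. Compactness is not preserved by the $t$-equivalence relation. \emph{Mathematical Notes}, 39:484--488, 1986.

\bibitem{huang} W.-H.~U. Huang. Is a continuous rational social aggregation impossible on continuum spaces? \emph{Social Choice and Welfare}, 32:635--686, 2009.

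\bibitem{marichal} J.-L. Marichal and R.~Mesiar. Meaningful aggregation functions mapping ordinal scales into an ordinal scale: a state of the art. arXiv:0903.2434, 2009.

\bibitem{schenone} P.~Schenone. Final topology for preference spaces. arXiv:2004.02357, 2020, and later revisions.

\bibitem{weinberger} S.~Weinberger. On the topological social choice model. \emph{Journal of Economic Theory}, 115:377--384, 2004.

\bibitem{wilson} R.~Wilson. Social choice theory without the Pareto principle. \emph{Journal of Economic Theory}, 5:478--486, 1972.

\end{thebibliography}

\appendix
\section{Proofs}

The first two lemmas are essentially known; see \cite{schenone} and \cite{cel}, respectively. We prove them in the form we need.

\begin{Lemma}\label{lem:base}
Let $R=F(u)$, let $A$ be finite, and let $F(v)\in V(R,A)$. For every $\delta>0$ there is a bounded, continuous, strictly increasing $\varphi:\R\to\R$ with $|\varphi\circ v-u|<\delta$ on $A$. Consequently, the sets $V(R,A)$ form a base of open neighborhoods of $R$.
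\end{Lemma}
\begin{proof}
For $\varepsilon>0$, the functions $v$ and $u+\varepsilon v$ rank $A$ identically. So we may choose $\varphi$ with $\varphi\circ v=u+\varepsilon v$ on $A$, and a small $\varepsilon$ gives the first claim.

Each $V(R,A)$ has an open preimage under $F$. Conversely, if $G\ni R$ is open, there are a finite $A$ and $\delta>0$ such that $F^{-1}(G)$ contains every function within $\delta$ of $u$ on $A$. By the first claim, $V(R,A)\subset G$.
\end{proof}

\begin{Lemma}\label{lem:agree}
Let $R,R'\in\cL(Y)$ and let $K\subset Y$ be open. If $R$ and $R'$ rank no pair in $K$ oppositely, they agree on $K$. In particular, $\cL(Y)$ is Hausdorff.
\end{Lemma}
\begin{proof}
Suppose $a,b\in K$, $a\succ_R b$ and $b\succsim_{R'}a$. The set of pairs $(a',b')$ with $a'\succ_R b'$ is a neighborhood of $(a,b)$. Indeed, if $a\succ_R z\succ_R b$ for some $z$, it contains $\{a':a'\succ_R z\}\times\{b':z\succ_R b'\}$. Otherwise it contains $\{a':a'\succ_R b\}\times\{b':a\succ_R b'\}$. Local strictness of $R'$ now gives $a',b'\in K$ with $a'\succ_R b'$ and $b'\succ_{R'}a'$, a contradiction. Finally, preferences that rank a pair oppositely have disjoint neighborhoods.
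\end{proof}

We now fix some notation for a rich domain $\cD$. For disjoint finite sets $T,B\subset X$, let
\[
E(T,B)=\{R\in\cD:\text{every member of $T$ is best and every member of $B$ is worst}\}.
\]
This set is nonempty by richness. For a profile $P$, let $V(P,A)=\cD^n\cap\prod_iV(P_i,A)$. A profile $Q$ is \emph{compatible with $P$ on $A$} if, for each $i$, the preferences $P_i$ and $Q_i$ rank no pair in $A$ oppositely.

Given a continuous $\Phi$ and $a,b\in Y$, we write ``$a\succ b$ at $P$'' for $a\succ_{\Phi(P)}b$. A finite set $A\subset X$ \emph{certifies} this comparison if $a\succ b$ throughout $V(P,A)$. By continuity, every strict comparison has a certificate. Any finite superset of a certificate is again a certificate.

\begin{Lemma}\label{lem:closure}
If $Q$ is compatible with $P$ on a finite set $A$, then $Q$ is in the closure of $V(P,A)$. If, in addition, $A$ certifies $a\succ b$ at $P$, then $a\succsim b$ at $Q$.
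\end{Lemma}
\begin{proof}
Let $A'\supset A$ be finite. By richness, there is a profile in which each agent $i$ ranks $A'$ according to $Q_i$, with ties broken by $P_i$. This profile lies in $V(Q,A')\cap V(P,A)$, which proves the first claim. The second follows because the set of profiles at which $a\succsim b$ is closed.
\end{proof}

\subsection{Proof of Propositions \ref{prop:rich} and \ref{prop:metric}}

\begin{Lemma}\label{lem:dense}
Let $X$ be perfect, $A\subset X$ finite, $v:X\to[0,1]$ continuous and $\delta>0$. There is a continuous $u:X\to[0,1]$ with $u=v$ on $A$, $|u-v|<\delta$ on $X$, and $F(u)\in\cL(X)$.
\end{Lemma}
\begin{proof}
Let $U$ be the set of continuous $u:X\to[0,1]$ that equal $v$ on $A$. It is complete in the uniform metric. Fix a countable base of nonempty open subsets of $X$. For $O,O'$ in this base, the set
\[
G(O,O')=\{u\in U:\sup\nolimits_O u\neq\inf\nolimits_{O'}u\}
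\]
is open in $U$.

To see that it is dense, suppose $\sup_Ou=\inf_{O'}u=c$ and let $\varepsilon>0$. Nonempty open sets are infinite, so there are distinct $x\in O\setminus A$ and $y\in O'\setminus A$ at which $u$ is within $\varepsilon$ of $c$. Choose $s>t$ in $[0,1]$, both within $\varepsilon$ of $c$. By Tietze's theorem and truncation, some $u'\in U$ within $2\varepsilon$ of $u$ has $u'(x)=s$ and $u'(y)=t$. Then $u'\in G(O,O')$.

By Baire's theorem, some $u$ within $\delta$ of $v$ belongs to every $G(O,O')$. If $F(u)$ were not locally strict, there would be basic sets $O\ni x$ and $O'\ni y$ with
\[
\sup\nolimits_Ou\leq\inf\nolimits_{O'}u\leq u(y)\leq u(x)\leq\sup\nolimits_Ou,
\]
contradicting $u\in G(O,O')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rich}]
Extend the given function continuously to a map $X\to[0,1]$, and apply Lemma \ref{lem:dense}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:metric}]
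Suppose $g$ is continuous and $g(P)\neq g(P')$. The preimages of small closed balls around these two values are disjoint closed sets. For some finite $A$, they contain $V(P,A)$ and $V(P',A)$, respectively. By Lemma \ref{lem:closure}, a profile in which every agent is indifferent on $A$ belongs to both, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:agent} and Corollary \ref{cor:rules}}

In Lemmas \ref{lem:tiers}--\ref{lem:pivot} we assume only that $\cD$ is rich, that $\Phi:\cD^n\to\cP(Y)$ is continuous, and that every output is continuous and thin.

\begin{Lemma}\label{lem:tiers}
Of any two distinct tiers, one is weakly above the other at every profile. Active tiers are open. If $a$ and $b$ are in the same tier, some finite $A\subset X$ \emph{ties} them: $a\sim b$ at every profile in which all agents are indifferent on $A$.
\end{Lemma}
\begin{proof}
Let $a$ and $b$ be in different tiers. They are not contested, so we may assume that $a\succsim b$ at all profiles. If $a'$ is contested with $a$, we cannot have $b\succsim a'$ at all profiles. Since $a'$ and $b$ are not contested, $a'\succsim b$ at all profiles. The same argument applies on the side of $b$, and induction along contested pairs gives the first claim.

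If $a\succ b$ at $P$ and $b\succ a$ at $P'$, the same holds for all alternatives near $a$. Hence active tiers are open. Moreover, a set that certifies both comparisons ties $a$ and $b$, by Lemma \ref{lem:closure}. Taking a union along a chain of contested pairs gives the last claim.
\end{proof}

Fix an active tier $K$. From now on, output alternatives belong to $K$, and ``best'' and ``worst'' for outputs mean best and worst \emph{in $K$}. By thinness, no alternative is both best and worst at the same profile.

Let $T,B$ be disjoint subsets of a finite set $A$. We say that $(T,B)$ \emph{splits $A$ at $R$} if there are a utility function $u$ for $R$ and a number $c$ such that $u\geq c$ on $A\setminus B$ and $u\leq c$ on $A\setminus T$. The pairs $(A,\emptyset)$ and $(\emptyset,A)$ split $A$ at every preference.

\begin{Lemma}\label{lem:cut}
Let $A$ certify $a\succ b$ at $P$. For each $i$, let $(T_i,B_i)$ split $A$ at $P_i$, and put $E=\prod_iE(T_i,B_i)$.
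\begin{enumerate}
\item There is $S\subset K$, with $a\in S$ and $b\notin S$, such that at every profile in $E$ each member of $S$ is weakly preferred to each member of $K\setminus S$.
\item If $b$ is best at some profile in $E$, then $a$ is best throughout $E$.
\item If $a$ is worst at some profile in $E$, then $b$ is worst throughout $E$.
\end{enumerate}
\end{Lemma}
We call a set $S$ as in part 1 a \emph{common cut} on $E$.
\begin{proof}
Let $S$ consist of all $y\in K$ for which there is a chain $a=y_0,\dots,y_r=y$ in $K$, with $r\geq0$, such that $y_j\succ y_{j-1}$ at some $Q^j\in E$ for each $j\geq1$. Then $a\in S$, and nothing outside $S$ is strictly preferred to a member of $S$ at a profile in $E$.

Suppose $b\in S$. Choose a finite $A'\supset A$ that certifies every link of a chain from $a$ to $b$. Take $u_i$ and $c_i$ from the definition of splitting. Let $v_i$ equal $u_i$ on $A$ and $c_i$ on $A'\setminus A$. By richness, there is a profile $P'$ in which each agent $i$ ranks $A'$ according to $v_i$. Then $P'\in V(P,A)$, so $a\succ b$ at $P'$.

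On the other hand, $P'$ is compatible on $A'$ with every $Q\in E$. Indeed, if $x,x'\in A'$ and $x\succ_{Q_i}x'$, then $x\notin B_i$ and $x'\notin T_i$, so $v_i(x)\geq c_i\geq v_i(x')$. By Lemma \ref{lem:closure}, $y_j\succsim y_{j-1}$ at $P'$ for each $j$. Thus $b\succsim a$ at $P'$, a contradiction. This proves part 1.

If $b$ is best at some profile in $E$, then $S$ lies in the indifference class of $b$ at that profile. So $S$ has empty interior. At any profile in $E$, the set $\{y\in K:y\succ a\}$ is open and contained in $S$, and is therefore empty. This proves part 2. The same argument with $K\setminus S$ proves part 3.
\end{proof}

For a coalition $C\subset N$ and a finite set $A$, let
\[
E_C(A)=\prod_{i\in C}E(A,\emptyset)\times\prod_{i\notin C}E(\emptyset,A).
\]
These sets are nonempty and shrink as $A$ grows. Call $C$ \emph{positive} if there are $y\in K$ and a finite $A$ such that $y$ is best throughout $E_C(A)$. Define \emph{negative} in the same way with ``worst''.

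Every agent is indifferent on $A$ at a profile in $E_C(A)$. Hence, by Lemma \ref{lem:tiers}, if $C$ is positive then \emph{every} $y\in K$ is best throughout $E_C(A)$ for some finite $A$ depending on $y$. The same holds for negative coalitions. In particular, no coalition is both positive and negative.

\begin{Lemma}\label{lem:sign}
For every $C\subset N$, one of $C$ and $N\setminus C$ is positive and the other is negative.
\end{Lemma}
\begin{proof}
Assume that $C$ is not negative. We show that $N\setminus C$ is negative.

\emph{Step 1: an open set that stays below $a$.}
Choose $a,b\in K$ and a profile at which $a\succ b$, with certificate $A$. Lemma \ref{lem:cut} gives a common cut $S$ on $E_C(A)$ with $a\in S$ and $b\notin S$. Since $C$ is not negative, there is $Q\in E_C(A)$ at which $b$ is not worst. The set
\[
O=\{w\in K: b\succ w\text{ at }Q\}
\]
is nonempty, open and disjoint from $S$. Therefore,
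\begin{equation}\label{eq:below}
a\succsim w\quad\text{for all $w\in O$, throughout }E_C(A).
\end{equation}
By thinness, there are $y,y'\in O$ with $y'\succ y$ at $Q$. Let $\Delta$ certify this comparison.

\emph{Step 2: $y$ is worst throughout $E_{N\setminus C}(\Delta)$.}
Suppose instead that $y\succ z$ at some $P'\in E_{N\setminus C}(\Delta)$. Choose a finite $A'\supset A\cup\Delta$ that certifies this comparison and ties $a$ with $z$.

For $i\in C$, all members of $\Delta$ are worst under $P'_i$, so $(A'\setminus\Delta,\emptyset)$ splits $A'$ at $P'_i$. For $i\notin C$, they are all best, so $(\emptyset,A'\setminus\Delta)$ splits $A'$ at $P'_i$. Lemma \ref{lem:cut} gives a common cut $S'$ on $E_C(A'\setminus\Delta)$ with $y\in S'$ and $z\notin S'$.

By richness, there is $Q'\in E_C(A'\setminus\Delta)$ in which each agent ranks $\Delta$ as in $Q$. Then $y'\succ y$ at $Q'$. Hence
\[
O'=\{w\in O:w\succ y\text{ at }Q'\}
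\]
is nonempty and open. Since $y\in S'$, we have $O'\subset S'$.

Now take a profile in $E_C(A')$. It belongs to both $E_C(A)$ and $E_C(A'\setminus\Delta)$. At this profile, \eqref{eq:below}, the cut $S'$ and the choice of $A'$ give
\[
a\succsim w\succsim z\sim a\quad\text{for all }w\in O'.
\]
This contradicts thinness. So Step 2 holds, and $N\setminus C$ is negative.

\emph{Step 3: conclusion.}
Reversing all outputs shows that, if $C$ is not positive, then $N\setminus C$ is positive. If $C$ were neither positive nor negative, its complement would be both. So $C$ is exactly one of the two, and its complement is the other.
\end{proof}

\begin{Lemma}\label{lem:pivot}
There is an agent $d$ such that $\Phi(P)$ and $\Phi(P')$ rank no pair in $K$ oppositely whenever $P_d=P'_d$.
\end{Lemma}
\begin{proof}
By Lemma \ref{lem:sign}, the coalitions $\emptyset$ and $N$ have opposite signs. Adding agents one at a time, we find $C$ and $d\notin C$ such that $C$ and $C\cup\{d\}$ have opposite signs. After reversing all outputs if necessary, $C$ is negative and $C\cup\{d\}$ is positive.

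Suppose that $P_d=P'_d$, that $a\succ b$ at $P$, and that $b\succ a$ at $P'$. Choose a finite $A$ that certifies both comparisons, and is so large that $a$ is worst throughout $E_C(A)$ and best throughout $E_{C\cup\{d\}}(A)$. List $A$ as $x_1,\dots,x_r$ in weakly decreasing order under $P_d$. For $i\neq d$, put $(T_i,B_i)=(A,\emptyset)$ if $i\in C$ and $(T_i,B_i)=(\emptyset,A)$ otherwise.

For $j=0,\dots,r$, choose a profile $Q^j$ with $Q^j_i\in E(T_i,B_i)$ for $i\neq d$, and
\[
Q^j_d\in E(\{x_1,\dots,x_j\},\{x_{j+1},\dots,x_r\}).
\]
Each $Q^j$ is compatible on $A$ with both $P$ and $P'$. By Lemma \ref{lem:closure}, $a\sim b$ at every $Q^j$.

We claim that $a$ is worst at every $Q^j$. This holds for $j=0$, since $Q^0\in E_C(A)$. For $j\geq1$, the pair
\[
(T_d,B_d)=(\{x_1,\dots,x_{j-1}\},\{x_{j+1},\dots,x_r\})
\]
splits $A$ at $P_d$, with $c$ equal to the utility of $x_j$. The set $\prod_iE(T_i,B_i)$ contains both $Q^{j-1}$ and $Q^j$. If $a$ is worst at $Q^{j-1}$, part 3 of Lemma \ref{lem:cut} shows that $b$ is worst at $Q^j$. Since $a\sim b$ there, so is $a$.

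Thus $a$ is worst at $Q^r$. But $Q^r\in E_{C\cup\{d\}}(A)$, so $a$ is also best at $Q^r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:agent}]
Lemma \ref{lem:tiers} gives part 1 and shows that $K$ is open. By Lemmas \ref{lem:pivot} and \ref{lem:agree}, the restriction of $\Phi(P)$ to $K$ depends only on $P_d$. If it also depended only on $P_{d'}$ for some $d'\neq d$, it would be constant. This is impossible because $K$ contains a contested pair.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rules}]
A non-imposed map has a single tier, which gives part 1.

If $n\geq2$ and $\Phi$ is anonymous, the agent of an active tier cannot be unique. So no pair is contested, and Lemma \ref{lem:agree} with $K=Y$ gives part 2.

A unanimous map on a rich domain is non-imposed. By part 1, there is $d$ with $\Phi(P)=\Phi(P_d,\dots,P_d)=P_d$ for all $P$.
\end{proof}

\subsection{Proof of Theorem \ref{th:formula}}

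By Theorem \ref{th:agent}, we may regard the restriction of $\Phi$ to $K$ as a continuous map $\cD\to\cL(K)$ with one agent and one tier. By Lemma \ref{lem:sign}, after reversing all outputs if necessary, the coalition $\{d\}$ is positive and the empty coalition is negative. We then call the map \emph{positive}. Put $\sigma=-1$ if a reversal was needed and $\sigma=1$ otherwise. It suffices to prove the theorem for a positive map, with $\sigma=1$.

For $y\in K$, define
\begin{align*}
\cT_y&=\{T\subset X\text{ finite}: y\text{ is best throughout }E(T,\emptyset)\},\\
\cB_y&=\{B\subset X\text{ finite}: y\text{ is worst throughout }E(\emptyset,B)\}.
\end{align*}
Both families are nonempty and closed under finite supersets. Every $T\in\cT_y$ meets every $B\in\cB_y$, since otherwise $y$ would be both best and worst on $E(T,B)$. In particular, their members are nonempty, and
\begin{equation}\label{eq:bounds}
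\min\nolimits_Tu\leq W_u(y)\leq\max\nolimits_Bu\qquad\text{for all }T\in\cT_y,\ B\in\cB_y.
\end{equation}

\begin{Lemma}\label{lem:block}
If $T$ is finite and $T\notin\cT_y$, some member of $\cB_y$ is disjoint from $T$. If $B$ is finite and $B\notin\cB_y$, some member of $\cT_y$ is disjoint from $B$.
\end{Lemma}
\begin{proof}
If $T\notin\cT_y$, then $y'\succ y$ at some $R\in E(T,\emptyset)$, for some $y'\in K$. Let $\Delta\supset T$ certify this comparison, and put $B=\Delta\setminus T$. We show that $B\in\cB_y$.

Otherwise, $y\succ z$ at some $R'\in E(\emptyset,B)$. Choose a certificate $A\supset\Delta$ for this comparison with $A\in\cT_z$. The pair $(A\setminus B,\emptyset)$ splits $A$ at $R'$. The alternative $z$ is best on $E(A,\emptyset)$, which is a nonempty subset of $E(A\setminus B,\emptyset)$. By part 2 of Lemma \ref{lem:cut}, $y$ is best throughout $E(A\setminus B,\emptyset)$.

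However, the members of $T$ are best under $R$. So there is a function $A\to[0,1]$ that ranks $\Delta$ as $R$ does and equals $1$ on $A\setminus B=T\cup(A\setminus\Delta)$. By richness, it extends to a utility function for a member of $E(A\setminus B,\emptyset)$. At this preference $y'\succ y$, a contradiction.

The second claim follows by reversing both inputs and outputs, since the reversal of a rich domain is rich.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:formula}]
The score is finite by \eqref{eq:bounds}. Let $R=F(u)\in\cD$, and suppose $a\succ b$ at $R$. Choose a certificate $A$ that belongs to both $\cT_a$ and $\cB_b$. For $c\in\R$, let
\[
T_c=\{x\in A:u(x)>c\},\qquad B_c=\{x\in A:u(x)<c\}.
\]
The pair $(T_c,B_c)$ splits $A$ at $R$.

We claim that $T_c\in\cT_a$ or $B_c\in\cB_b$. If neither holds, Lemma \ref{lem:block} gives $B'\in\cB_a$ disjoint from $T_c$, and $T'\in\cT_b$ disjoint from $B_c$. Then $a$ is worst on $E(T_c,B_c\cup B')$. By part 3 of Lemma \ref{lem:cut}, $b$ is worst throughout $E(T_c,B_c)$. But $b$ is best on its nonempty subset $E(T_c\cup T',B_c)$, a contradiction.

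Hence the sets $\{c:T_c\in\cT_a\}$ and $\{c:B_c\in\cB_b\}$ cover $\R$. They are nonempty by the choice of $A$. They are open because $T_{c'}\supset T_c$ and $B_{c'}\supset B_c$ for all $c'$ near $c$. Since $\R$ is connected, some $c$ belongs to both. By \eqref{eq:bounds},
\[
W_u(a)\geq\min\nolimits_{T_c}u>c>\max\nolimits_{B_c}u\geq W_u(b).
\]

Finally, two members of $\cL(K)$ whose strict comparisons are reproduced by $W_u$ rank no pair oppositely. They coincide by Lemma \ref{lem:agree}.
\end{proof}

\subsection{Proof of Theorem \ref{th:homeo}}

\begin{proof}
\emph{Step 1: reduction to one agent.}
Each coordinate of $h$ maps onto the rich domain $\cD'$, so it is non-imposed. By Corollary \ref{cor:rules}, coordinate $j$ depends on a single agent $\pi(j)$. Since $h$ is injective, $\pi$ is onto, so $m\geq n$. The same argument for $h^{-1}$ gives $n\geq m$. Thus $\pi$ is a permutation, and up to this permutation $h$ is a product of homeomorphisms $\cD\to\cD'$.

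We may therefore assume $n=m=1$. After replacing $\cD'$ by its reversal if necessary, we may also assume that $h$ is positive. We use the families $\cT_y$ and $\cB_y$ of $h$, with $K=Y$.

Write $\Best(x)=E(\{x\},\emptyset)$ and $\Worst(x)=E(\emptyset,\{x\})$, and use the same notation in $\cD'$. Richness and thinness give three facts:
\begin{itemize}
\item[(a)] $\Best(x)\cap\Worst(x')=\emptyset$ if and only if $x=x'$.
\item[(b)] $\Best(x)\subset\Best(x')$ only if $x=x'$, and likewise for $\Worst$.
\item[(c)] $\Best(x)\not\subset\Worst(x')$ for all $x$ and $x'$.
\end{itemize}
For (b), make $x$ best and $x'$ worst. For (c), make both best.

\emph{Step 2: for every $x$, there is $y$ with $h(\Best(x))\subset\Best(y)$.}
Fix $x'\neq x$. Lemma \ref{lem:tiers}, applied to $h^{-1}$, gives a finite $G\subset Y$ such that $x\sim_Rx'$ whenever $h(R)$ is indifferent on $G$. Suppose that $\{x\}\notin\cT_y$ for all $y\in G$. By Lemma \ref{lem:block}, each $y\in G$ has a set $B_y\in\cB_y$ with $x\notin B_y$. Take
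\[
R\in E\Big(\{x\},\ \{x'\}\cup\bigcup_{y\in G}B_y\Big).
\]
Every member of $G$ is worst under $h(R)$, so $x\sim_Rx'$. Then $x$ is both best and worst under $R$, contradicting (a). Hence $\{x\}\in\cT_y$ for some $y$, as required.

\emph{Step 3: the bijection.}
Take $x$ and $y$ as in Step 2. If $h^{-1}$ were not positive, Step 2 applied to its reversal would give $h^{-1}(\Best(y))\subset\Worst(x'')$ for some $x''$. Then $\Best(x)\subset\Worst(x'')$, contradicting (c). So $h^{-1}$ is positive, and Step 2 gives $x''$ with
\[
\Best(x)\subset h^{-1}(\Best(y))\subset\Best(x'').
\]
By (b), $x''=x$, so $h(\Best(x))=\Best(y)$. By (b) and the symmetry between $h$ and $h^{-1}$, this equation defines a bijection $f:X\to Y$.

In the same way, $h(\Worst(x))=\Worst(g(x))$ for a bijection $g$. The sets $\Best(x)$ and $\Worst(x)$ are disjoint, so their images are disjoint too. By (a), $g=f$.

\emph{Step 4: $h$ is the relabeling by $f$.}
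By Step 3, $\{x\}$ belongs to both $\cT_{f(x)}$ and $\cB_{f(x)}$. So \eqref{eq:bounds} gives $W_u(f(x))=u(x)$. By Theorem \ref{th:formula}, $f(x)\succ_{h(R)}f(x')$ implies $x\succ_Rx'$. The same argument for $h^{-1}$ gives the converse.

\emph{Step 5: continuity of $f$.}
Assume that $X$ and $Y$ are perfect, $\cD=\cL(X)$ and $\cD'=\cL(Y)$. Let $O\subset X$ be open, let $x\in O$, and choose $x'\in O\setminus\{x\}$. Take a continuous $v:X\to[0,1]$ with $v(x)=1$, $v(x')=1/2$ and $v=0$ outside $O$. Lemma \ref{lem:dense}, with $A=\{x,x'\}$ and $\delta=1/2$, gives $R\in\cL(X)$ such that
\[
x\in\{z:z\succ_Rx'\}\subset O.
\]
The image of this contour set under $f$ is a contour set of $h(R)$, and is therefore open. Thus $f$ is an open map. By symmetry, so is $f^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:contractible}}

\begin{proof}
\emph{Step 1: all claims except contractibility.}
The domain $\cL^*(X)$ is rich because it contains $\cL(X)$. Lemmas \ref{lem:tiers}--\ref{lem:pivot} were proved for thin outputs. It remains to replace Lemma \ref{lem:agree}, which we used with $K=X$ and, for two outputs of $\Phi$, with $K$ an active tier. We follow Schenone's argument for preferences without gaps.

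Suppose that $R$ and $R'$ rank no pair in $K$ oppositely, but $a\succ_Rb$ and $a\sim_{R'}b$ for some $a,b\in K$. The open set $\{z:a\succ_Rz\succ_Rb\}$ is nonempty because $X$ is connected. It lies in $K$; when $K$ is a tier, this follows from the first claim of Lemma \ref{lem:tiers}. Each of its points satisfies $a\succsim_{R'}z\succsim_{R'}b$, which contradicts thinness of $R'$. So $R$ and $R'$ agree on $K$. This gives the Hausdorff property, and the proofs of Theorem \ref{th:agent} and Corollary \ref{cor:rules} now apply unchanged.

\emph{Step 2: quantiles.}
Passing to the affine hull, assume that $X$ has nonempty interior in $\R^k$. Then every nonempty open subset of $X$ contains a ball. Let $(p_j)_{j\geq1}$ be a dense sequence in $X$, and define $g_j:X\to X$ by
\[
g_j(y)=p_j+\frac{y-p_j}{j}.
\]
Each $g_j$ maps balls onto balls, and for each $y$ the sequence $(g_j(y))_j$ is dense in $X$. Let $\mu_y$ be the probability measure $\sum_j 2\cdot3^{-j}\delta_{g_j(y)}$.

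By Debreu \cite{debreu}, every continuous preference on $X$ has a continuous utility function, which we may take to be bounded. Let $u$ be such a function for $R\in\cL^*(X)$, and put $m=\inf u$ and $M=\sup u$. The range of $u$ is an interval. Hence $\mu_y(c<u<c')>0$ whenever $m\leq c<c'\leq M$.

For $s\in\R$, let $\bar s$ be the nearest point of $[0,1]$. There is a unique $q=q(u,y,s)\in[m,M]$ such that
\begin{equation}\label{eq:quantile}
\mu_y(u<q)\leq\bar s\leq\mu_y(u\leq q).
\end{equation}
It equals $m$ when $s\leq0$ and $M$ when $s\geq1$. For $m<c<M$,
\begin{equation}\label{eq:test}
q<c\iff\mu_y(u<c)>\bar s,\qquad q>c\iff\mu_y(u>c)>1-\bar s.
\end{equation}
The implications from right to left hold for every real $c$. When one of the inequalities on $\mu_y$ in \eqref{eq:test} holds, finitely many of the atoms $g_j(y)$ already witness it. Therefore, for fixed $u$, the function $q$ is continuous in $(y,s)$.

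\emph{Step 3: the homotopy.}
Fix a continuous $u_0:X\to[0,1]$ with $F(u_0)\in\cL^*(X)$. For $t\in[0,1]$, put $s_t(y)=u_0(y)+2t-1$ and
\[
w(y)=\max\{u(y),\,q(u,y,s_t(y))\}+\max\{s_t(y)-1,\,0\}.
\]
The function $w$ is continuous. Define $H(R,t)=F(w)$.

This does not depend on the choice of $u$. Any other bounded continuous utility function for $R$ is $\varphi\circ u$, where $\varphi$ is an increasing homeomorphism from $[m,M]$ onto another interval. The first term of $w$ is then transformed by $\varphi$, and the second term is nonzero only where the first equals $M$.

At $t=0$ we have $w=u$, and at $t=1$ we have $w=M+u_0$. Hence $H(R,0)=R$ and $H(R,1)=F(u_0)$.

\emph{Step 4: $H(R,t)$ is thin.}
Suppose that $w=c$ on an open ball $O$. The level sets of $u$ and $s_t$ are closed and nowhere dense. Shrinking $O$, we may assume that $u\neq c$ and $s_t\notin\{0,1\}$ on $O$. If $s_t<0$ on $O$, then $w=u\neq c$ there. If $s_t>1$ on $O$, then $w=M+s_t-1$ is not constant there. So $0<s_t<1$ on $O$, and $q(u,y,s_t(y))=c$ for all $y\in O$.

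Each set $\{y:u(g_j(y))=c\}$ is closed and nowhere dense. By Baire's theorem, a dense set of points $y\in O$ belongs to none of them. For these points, \eqref{eq:quantile} gives $s_t(y)=\mu_y(u<c)$, which lies in the middle-thirds Cantor set. By continuity, $s_t$ maps all of $O$ into the Cantor set. Since $O$ is connected, $s_t$ is constant on $O$. This contradicts the thinness of $F(u_0)$.

\emph{Step 5: $H$ is continuous.}
Suppose that $w(a)>w(b)$ at $(R,t)$. We show that $a$ remains strictly preferred to $b$ on a neighborhood of $(R,t)$.

\emph{Case 1: $s_t(a)>1$.}
Then $s_t(a)>\max\{s_t(b),1\}$. This inequality persists for nearby $t$, and it implies $w(a)>w(b)$ for every $u$.

\emph{Case 2: $s_t(a)\leq1$.}
Choose $c$ with $m\leq w(b)<c<w(a)\leq M$. By \eqref{eq:test},
\[
s_t(b)<1,\qquad u(b)<c,\qquad \mu_b(u<c)>\bar s_t(b),
\]
and either $u(a)>c$ or $\mu_a(u>c)>1-\bar s_t(a)$. These conditions are witnessed by strict inequalities involving only $t$ and the values of $u$ on a finite set $A$. So there is $\delta>0$ such that they hold for $(u',t')$ whenever $|t'-t|<\delta$ and $|u'-u|<\delta$ on $A$. For bounded continuous $u'$ representing a thin preference, they imply $w'(b)<c<w'(a)$, where $w'$ is built from $(u',t')$.

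By Lemma \ref{lem:base}, every member of $\cL^*(X)\cap V(R,A)$ has such a utility function $u'$. Thus $H$ is continuous, and it contracts $\cL^*(X)$ to a point.
\end{proof}

\end{document}
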